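\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newlist{condL}{enumerate}{1}
\setlist[condL]{label=\textup{(L\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{condA}{enumerate}{1}
\setlist[condA]{label=\textup{(A\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(\roman*)},leftmargin=*,itemsep=1pt,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
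\newcommand{\taboo}{\widetilde{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ri}{\operatorname{ri}}
\allowdisplaybreaks

\begin{document}

\title{Limits of Convex Certificates for\\ Exact Long-Run Average Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which bounds on the long-run average cost of a countable Markov chain can be certified by convex one-step conditions.
A recent local rule certifies every valid bound for irreducible positive recurrent chains with an integrable cost, but it is not convex.
We consider convex drift rules.
Their conditions are the same for all chains and are jointly convex in the cost, the bound, finitely many unrestricted functions and their one-step expectations.
Fix any infinite, finitely branching, irreducible and positive recurrent chain.
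We show that one sound convex drift rule certifies the exact lower bound for all members of a family of nonnegative integrable costs if and only if the family has a common superlinear moment in steady state.
Hence no such rule is complete, and each one fails for a generic integrable cost.
On banded chains, such as a single-server queue, the same holds for jointly convex local conditions designed for the given chain.
A convex rule with three functions attains the limit, and strict bounds are not affected.
The proof rests on a uniformity principle for convex dynamics of bounded dimension.
This principle also shows that convex conditions on finitely many functions and their expectations under the killed chain cannot characterize almost-sure reachability.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onvexity} is what turns the search for a certificate into a linear or semidefinite program.
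For a finite Markov chain, the best bound on the long-run average cost is the value of a linear program whose constraints are the Poisson inequalities~\cite{Puterman}.
For an infinite chain these inequalities are unsound unless the growth of the bias is controlled.

Bahari Kordabad, Majumdar, Sathiyanarayana and Soudjani~\cite{BMSS} control this growth by one-step conditions.
Their local rule is sound on all countable chains, and it is complete when the chain is irreducible and positive recurrent and the cost $c$ is integrable under the stationary distribution $\pi$.
They reach it through a Lyapunov rule that is linear but contains a limit.
Removing the limit brings in a product of two unknown functions, an integer variant and two auxiliary functions on the real line.
They note that the new conditions need not be convex \cite[Rem.~3]{BMSS}.

We ask whether a better rule could keep the convexity.
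The answer is no, and we determine how far convex rules reach.
On every infinite, finitely branching, irreducible and positive recurrent chain, a sound convex drift rule certifies the exact bound $\pi(c)$ from below only for those costs $c\ge0$ that satisfy
\begin{equation}
\label{eq:moment}
  \pi\bigl(\Phi(c)\bigr)<\infty .
\end{equation}
Here $\Phi$ is a superlinear function determined by the rule and the chain.
Conversely, for each superlinear $\Phi$, one convex rule with three functions covers all costs that satisfy~\eqref{eq:moment}.
This is Theorem~\ref{thm:main}, our main result.
Convex rules can therefore be complete under a second moment, a $c\log c$ moment, or any weaker superlinear moment.
They cannot be complete under the first moment assumed in~\cite{BMSS}.

The result allows any finite number of functions, imposes no template on them, and does not require the convex sets to be closed or semialgebraic.
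It concerns exact bounds, since a classical linear rule already certifies every strict bound.
The exact bound is thus the one case of completeness for which the additional conditions of~\cite{BMSS} are needed.

\smallskip
\emph{Our approach.}
On a banded chain, we read a certificate from left to right as a trajectory of a convex difference inclusion.
One coordinate of the trajectory is the part of the claimed bound that the costs seen so far have not yet paid.
Soundness says that this coordinate tends to zero along every trajectory.
We prove that, in bounded dimension, it must then do so at a rate common to all trajectories.
A common rate for the tails of the costs gives~\eqref{eq:moment}.
For a general chain, we average a certificate over the states that are occupied at a given time since the last visit to the reference state.
This yields a certificate on a banded chain.

The common rate does not follow from compactness alone.
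A rule may admit a new unbounded value at every state, and complete rules use this freedom to restart a ranking function infinitely often.
We show that a convex rule of bounded dimension cannot use it.
Both hypotheses matter.
We give a complete nonconvex rule with five functions.
On the age chain of a packet-dropping channel, we also show that a sound and complete convex rule exists exactly when the number of values stored at age $n$ tends to infinity.

\emph{Related work.}
The closest work is~\cite{BMSS}, whose Lyapunov rule and transformed chain we use in the positive results.
Its reachability certificate comes from~\cite{MS25}, and auxiliary progress functions appear in the termination rule of~\cite{MMKK}.
Complete rules for $\omega$-regular properties are studied in~\cite{AGIR}.
The role of uniform integrability in lower bounds on expected values is identified in~\cite{HKGK}.
The rule of~\cite{KUT} proves lower bounds arbitrarily close to the exact value for a class of bounded equation systems, but it does not always reach that value.

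Known negative results on Lyapunov certificates typically restrict the functions, for example to polynomials of a given degree, see~\cite{AJ} and the references in \cite[Rem.~3]{BMSS}.
We leave the functions free and quantify over the conditions, in the spirit of lower bounds for extended formulations~\cite{Yannakakis}.
We know of no earlier result of this kind for convex certificates of Markov chains.

The linear rule for strict bounds is the comparison theorem of~\cite{MT}, see also~\cite{GZ}.
The drift inequality in our convex rule is of the type used for passage-time moments in~\cite{AIM} and for subgeometric rates in~\cite{DFMS}.
The passage between tails and superlinear moments is the argument of de la Vall\'ee Poussin~\cite{Meyer}.

\emph{Outline.}
Section~\ref{sec:setting} defines convex rules, and Section~\ref{sec:rate} constructs a family of them.
Section~\ref{sec:common} states the uniformity principle.
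Section~\ref{sec:limit} uses it to show that this family is optimal.
Section~\ref{sec:recover} examines the hypotheses.
A case study and the conclusion follow in Sections~\ref{sec:case} and~\ref{sec:conclusion}.

\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Markov Chains and Lyapunov Certificates}

Let $\N=\{0,1,\dots\}$.
We consider a Markov chain $(X_t)$ on a countable set $S$ with kernel $P$, transition probabilities $p(y\mid x)$, a cost $c:S\to\R$ and a reference state $z$.
The chain is \emph{finitely branching} if each state has finitely many successors.
The lower long-run average cost is
\begin{equation*}
  J(x)=\liminf_{N\to\infty}\frac1N\,\E_x\Bigl[\sum_{t=0}^{N-1}c(X_t)\Bigr].
\end{equation*}
We treat bounds $J\ge\rho$.
Upper bounds are obtained by changing the sign of $c$.
The kernel of the chain killed at $z$ is $(\taboo f)(x)=\sum_{y\ne z}p(y\mid x)f(y)$.

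\begin{assumption}
\label{ass}
The chain is irreducible and positive recurrent, and its stationary distribution satisfies $\pi(|c|)<\infty$.
\end{assumption}

Under Assumption~\ref{ass}, $J$ is constant and equals the gain $\rho^*=\pi(c)$ \cite[Lem.~2]{BMSS}, and the cycle formula reads
\begin{equation}
\label{eq:cycle}
  \pi(y)=\pi(z)\sum_{n\ge0}\taboo^{\,n}(z,y),\qquad y\in S.
\end{equation}
We call the bound $\rho$ \emph{strict} if $\rho<\rho^*$ and \emph{exact} if $\rho=\rho^*$.

The linear conditions of the rule in~\cite{BMSS} concern a bias $h:S\to\R$ and a function $w:S\to(0,\infty)$.
They are
\begin{condL}
\item $\rho+h\le c+Ph$,
\item $\taboo w\le w$,
\item $|h|\le w$.
\end{condL}
Given (L2), the \emph{transformed chain} moves from $x$ to $y\ne z$ with probability $K(x,y)=p(y\mid x)w(y)/w(x)$, and it is absorbed with the remaining probability.
We denote its law by $\Prob^w_x$, its expectation by $\E^w_x$ and its absorption time by $\sigma$.
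If $P$ is irreducible, the transformed chain can reach every state from $z$.

\begin{proposition}[{\cite[Thms.~2, 3 and Prop.~1]{BMSS}}]
\label{prop:source}
\leavevmode
\begin{romanlist}
\item On every countable chain, \textup{(L1)--(L3)} and $(\taboo^{\,n}w)(z)\to0$ imply $J\ge\rho$ at all states.
\item Under Assumption~\ref{ass}, $w^\dagger=\sum_{n\ge0}\taboo^{\,n}(1+|c-\rho^*|)$ is finite and $(\taboo^{\,n}w^\dagger)(z)\to0$. There is a bias $h^*$ such that $(h^*,w^\dagger)$ satisfies \textup{(L1)--(L3)} for all $\rho\le\rho^*$.
\item Under \textup{(L2)}, $\Prob^w_x(\sigma>n)=(\taboo^{\,n}w)(x)/w(x)$.
\end{romanlist}
\end{proposition}

\subsection{Convex Rules}

We collect the functions of a certificate into one map $f:S\to\R^k$.
The first definition describes a rule that is written once and applied to all chains.

\begin{definition}[Convex drift rule]
\label{def:drift}
A \emph{convex drift rule} consists of $k\in\N$ and two convex sets $\cK,\cK'\subseteq\R^{2+4k}$.
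It \emph{certifies} $(c,\rho)$ on a chain if there is $f:S\to\R^k$ with $P|f|<\infty$ such that
\begin{equation}
\label{eq:drift}
  \bigl(c(x),\rho,f(z),f(x),(Pf)(x),(\taboo f)(x)\bigr)
\end{equation}
lies in $\cK$ for every $x\ne z$ and in $\cK'$ for $x=z$.
\end{definition}

Conditions (L1)--(L3) have this form.
So does any system of linear, second-order cone or semidefinite constraints on the entries of~\eqref{eq:drift}.
Finitely many scalar unknowns can be stored in $f(z)$.
If $c$ and $\rho$ occur only in (L1), as they do in~\cite{BMSS}, then the definition only asks that the other conditions be convex in the functions and their expectations.

The second definition describes a rule that is designed for one chain.
It may use a different condition at each state and any knowledge of $P$, including $\pi$.

\begin{definition}[Convex local rule]
\label{def:local}
Let $P$ be finitely branching.
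A \emph{convex local rule for $P$} consists of $k\in\N$ and a convex set $\cK_x$ for each $x\in S$.
It \emph{certifies} $(c,\rho)$ if there is $f:S\to\R^k$ such that, for every $x$,
\begin{equation*}
  \bigl(c(x),\rho,f(z),f(x),(f(y))_{y:\,p(y\mid x)>0}\bigr)\in\cK_x .
\end{equation*}
\end{definition}

On a fixed finitely branching chain, a convex drift rule is a convex local rule.
We call a rule of either kind \emph{sound} if $\rho\le\pi(c)$ whenever it certifies $(c,\rho)$, $c\ge0$ and Assumption~\ref{ass} holds.
This asks for less than soundness in~\cite{BMSS}, which makes the negative results stronger.
A rule is \emph{complete} on a chain if it certifies every $(c,\rho)$ with $\pi(|c|)<\infty$ and $\rho\le\pi(c)$.

\begin{problem}
\label{prob}
Given an irreducible positive recurrent chain, find the families of nonnegative costs whose exact bounds can all be certified by one sound convex rule.
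\end{problem}

A function $\Phi:[0,\infty)\to[0,\infty)$ is \emph{superlinear} if it is continuous and $\Phi(s)/s\to\infty$ as $s\to\infty$.
A chain on $\N$ with $z=0$ is \emph{banded} if, for some integer $b\ge1$, $p(y\mid x)>0$ implies $|y-x|\le b$ or $y=0$.

\begin{example}[Banded chains]
\label{ex:banded}
The single-server queue of~\cite{BMSS} is banded.
So is the \emph{renewal chain} of a sequence $1=s_0\ge s_1\ge\dots$ of positive numbers, which moves from $n$ to $n+1$ with probability $s_{n+1}/s_n$ and otherwise to $0$.
This chain reaches $0$ almost surely if and only if $s_n\to0$.
If $\sum_ns_n<\infty$, it is irreducible and positive recurrent with $\pi(n)=s_n/\sum_is_i$.
The choice $s_n=\alpha^n$ with $\alpha\in(0,1)$ gives the \emph{age chain} of a channel with loss probability $\alpha$.
\end{example}

\section{The Rate Rule}
\label{sec:rate}

We first record what convex rules can do.
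One function suffices for strict bounds, and three functions suffice for exact bounds under a superlinear moment.

\subsection{Strict Bounds}

\begin{proposition}[Linear rule for strict bounds]
\label{prop:strict}
Let Assumption~\ref{ass} hold.
If some $h\le0$ satisfies \textup{(L1)}, then $\rho\le\rho^*$.
Such an $h$ exists for every $\rho<\rho^*$.
\end{proposition}

\begin{proof}
By \cite[Thm.~14.3.7]{MT}, nonnegative finite functions with $Pv\le v-g_1+g_2$ satisfy $\pi(g_1)\le\pi(g_2)$.
The first claim is the case $v=-h$, $g_1=(c-\rho)^-$ and $g_2=(c-\rho)^+$.

Let $\rho<\rho^*$.
Put $g=c-\rho$ on a finite set $F$ and $g=\min\{c-\rho,0\}$ elsewhere, where $F$ is so large that $\pi(g)\ge0$.
Set $h(z)=0$ and $h=\sum_n\taboo^{\,n}g$ at the other states.
The series converges absolutely because $w^\dagger$ is finite.
Then $h=g+Ph$ outside $z$, and~\eqref{eq:cycle} gives $g(z)+(Ph)(z)=\pi(g)/\pi(z)\ge0$.
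Hence (L1) holds.
Moreover, $h\le\sum_{y\in F}g^+(y)\sum_n\taboo^{\,n}(y,y)<\infty$, and we subtract this constant from $h$.
\end{proof}

\subsection{The Rule and Its Range}

\begin{definition}[Rate rule]
\label{def:rate}
Fix a convex nonincreasing \emph{progress function} $\varepsilon:[0,\infty)\to(0,\infty)$.
The \emph{rate rule} for $\varepsilon$ asks for functions $h$, $w>0$ and $W\ge0$ that satisfy (L1)--(L3) and
\begin{equation}
\label{eq:rate}
  \taboo W+w\,\varepsilon(W/w)\le W .
\end{equation}
\end{definition}

The map $(w,W)\mapsto w\,\varepsilon(W/w)$ is the perspective of a convex function.
Hence each rate rule is a convex drift rule.
The unknown $W$ takes the place of the product $wV$ in~\cite{BMSS}.

\begin{lemma}[Solving the drift inequality]
\label{lem:W}
Let the chain be irreducible and let $w>0$ satisfy \textup{(L2)}.
Let $\psi$ solve $\psi'=\varepsilon\circ\psi$ with $\psi(0)=0$.
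If $\Prob^w_z(\sigma<\infty)=1$ and $\E^w_z[\psi(\sigma)]<\infty$, then~\eqref{eq:rate} has a solution $W\ge0$.
\end{lemma}

\begin{proof}
The function $\psi$ is increasing and concave.
Put $V(x)=\E^w_x[\psi(\sigma)]$, which is finite because $x$ can be reached from $z$.
The Markov property, concavity and Jensen's inequality give
\begin{align*}
  V(x)-(KV)(x)&=\E^w_x[\psi(\sigma)-\psi(\sigma-1)]\\
  &\ge\E^w_x\bigl[\varepsilon(\psi(\sigma))\bigr]\ge\varepsilon(V(x)).
\end{align*}
Multiplication by $w(x)$ gives~\eqref{eq:rate} for $W=wV$.
\end{proof}

\begin{theorem}[Range of the rate rule]
\label{thm:rate}
\leavevmode
\begin{romanlist}
\item On every countable chain, a certificate of a rate rule implies $J\ge\rho$ at all states.
\item Let the chain be irreducible and positive recurrent and let $\Phi$ be superlinear. There is one progress function whose rate rule certifies every $(c,\rho)$ with $\pi(\Phi(|c|))<\infty$ and $\rho\le\pi(c)$.
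\end{romanlist}
\end{theorem}

\begin{proof}
(i) The sequences $a_n=(\taboo^{\,n}w)(z)$ and $b_n=(\taboo^{\,n}W)(z)$ are nonnegative and nonincreasing.
If $a_n>0$, we apply $\taboo^{\,n}$ to~\eqref{eq:rate} and use Jensen's inequality with the weights $\taboo^{\,n}(z,y)w(y)/a_n$.
This gives
\begin{equation}
\label{eq:ab}
  b_n-b_{n+1}\ge a_n\,\varepsilon(b_n/a_n).
\end{equation}
If $a_n\to a>0$, the right side is at least $a\,\varepsilon(b_0/a)>0$ for all $n$, which is impossible.
Hence $a_n\to0$, and Proposition~\ref{prop:source}(i) applies.

(ii) By~\eqref{eq:cycle}, the measure $\sum_{i\ge n}\taboo^{\,i}(z,\cdot)$ is at most $\pi/\pi(z)$, and its total mass $e_n$ tends to zero.
Choose $M_n\to\infty$ with $M_ne_n\to0$, and let $\theta_n=\sup_{s\ge M_n}s/\Phi(s)$, so that $\theta_n\to0$.
For large $n$ we have $|c|\le M_n+\theta_n\Phi(|c|)$, and therefore
\begin{equation*}
  (\taboo^{\,n}w^\dagger)(z)\le(1+|\rho^*|+M_n)e_n+\theta_n\frac{\pi(\Phi(|c|))}{\pi(z)}.
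\end{equation*}
Choose $1\le n_1<n_2<\cdots$ with $M_{n_j}e_{n_j}+\theta_{n_j}\le2^{-j}$, and set
\begin{equation*}
  \lambda_j=\frac{2^{-j}}{n_j},\quad
  \psi(s)=\sum_{j\ge1}(1-e^{-\lambda_js}),\quad
  \varepsilon=\psi'\circ\psi^{-1}.
\end{equation*}
None of these objects depends on $c$.
The function $\psi$ is a smooth increasing concave bijection of $[0,\infty)$, so $\varepsilon$ is positive and nonincreasing.
As a sum of exponentials with positive coefficients, $\psi'$ is log-convex.
Thus $\varepsilon'(\psi(s))=(\log\psi')'(s)$ is nondecreasing, and $\varepsilon$ is convex.
For $w=w^\dagger$, Proposition~\ref{prop:source} shows that $\sigma$ is finite almost surely and that
\begin{equation*}
  \E^w_z[1-e^{-\lambda_j\sigma}]\le\lambda_jn_j+\Prob^w_z(\sigma>n_j)=O(2^{-j}).
\end{equation*}
Hence $\E^w_z[\psi(\sigma)]<\infty$, and Lemma~\ref{lem:W} extends $(h^*,w^\dagger)$ to a certificate.
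\end{proof}

Each integrable cost has some superlinear moment~\cite{Meyer}.
The rate rules taken together are therefore complete, but the progress function changes with the cost.
We show next that no convex rule with finitely many functions avoids such a choice.

\section{A Common Rate for Convex Dynamics}
\label{sec:common}

This section contains no probability.
Let $R_n\subseteq\R^{d_n}\times\R^{d_{n+1}}$, $n\in\N$, be convex sets.
A \emph{trajectory} is a sequence $u=(u_n)_{n\in\N}$ with $(u_n,u_{n+1})\in R_n$ for all $n$.
We write $t_n(u)$ for the first coordinate of $u_n$.

\begin{theorem}[Common rate]
\label{thm:common}
Suppose that $\liminf_nd_n<\infty$ and that $t_n(u)$ is nonincreasing with limit zero along every trajectory.
Then there is a positive nonincreasing sequence $r_n\to0$ such that $\sup_nt_n(u)/r_n<\infty$ for every trajectory $u$.
\end{theorem}

The proof is in Appendix~\ref{app:common}, and its idea is as follows.
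If there is no common rate, then trajectories with the same initial segment can keep $t_n$ above a positive constant for arbitrarily long.
They need not have a convergent subsequence, since some linear functionals of $u_n$ are unbounded on them.
In bounded dimension, we can pass to a subsequence of times at which fixing a longer initial segment makes no further functional bounded.
We take a limit of the bounded functionals only.
A separation argument then supplies the unbounded coordinates, one block at a time.
The result is a trajectory along which $t_n$ does not tend to zero.

\section{The Limit of Convex Rules}
\label{sec:limit}

We apply Theorem~\ref{thm:common} to banded chains and then reduce finitely branching chains to banded ones.
In the last subsection the cost is fixed and the chain varies.

\subsection{Banded Chains}

\begin{lemma}[Tails of certified costs]
\label{lem:banded}
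Fix a banded irreducible positive recurrent chain and a sound convex local rule for it.
There is a sequence $r_n\to0$ such that
\begin{equation*}
  \sum_{x\ge nb}\pi(x)c(x)=O(r_n)
\end{equation*}
for every integrable $c\ge0$ whose exact bound the rule certifies.
\end{lemma}

\begin{proof}
Let $I_n=\{nb,\dots,(n+1)b-1\}$.
The vector $u_n$ consists of a number $t_n$, copies of $\rho$ and $f(0)$, and the values of $c$ and $f$ on $I_n\cup I_{n+1}$.
Its dimension does not depend on $n$.
The set $R_n$ requires that the entries shared by $u_n$ and $u_{n+1}$ agree, that all costs be nonnegative, that the rule hold at the states of $I_{n+1}$, and that
\begin{equation*}
  t_{n+1}=t_n-\sum_{x\in I_n}\pi(x)c(x)\ge0 .
\end{equation*}
The set $R_0$ also requires that $t_0=\rho$, that the copy of $f(0)$ be correct, and that the rule hold on $I_0$.
Since the chain is banded, these conditions involve only $u_n$ and $u_{n+1}$.
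They are convex.

The trajectories are exactly the triples $(c,\rho,f)$ that satisfy the rule and have $c\ge0$ and $\pi(c)\le\rho$.
Soundness gives $\pi(c)=\rho$ for each of them.
Hence $t_n=\sum_{x\ge nb}\pi(x)c(x)$ decreases to zero, and Theorem~\ref{thm:common} applies.
\end{proof}

\subsection{Averaging over the Age}

Let the chain be infinite, finitely branching, irreducible and positive recurrent.
Then there are states at every distance from $z$, and $s_n=\sum_y\taboo^{\,n}(z,y)$ is positive for all $n$.
The probability measure $\mu_n=\taboo^{\,n}(z,\cdot)/s_n$ has finite support.
For a function $f$ on $S$, let $\bar f(n)=\mu_n(f)$.
Let $\bar P$ be the renewal chain of $(s_n)$.
By~\eqref{eq:cycle}, its stationary distribution is $\bar\pi(n)=\pi(z)s_n$, and
\begin{equation}
\label{eq:mix}
  \pi=\sum_{n\ge0}\bar\pi(n)\,\mu_n .
\end{equation}

\begin{lemma}[Averaging]
\label{lem:average}
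If a convex drift rule certifies $(c,\rho)$ on $P$, then it certifies $(\bar c,\rho)$ on $\bar P$.
\end{lemma}

\begin{proof}
Let $f$ be a certificate.
We have $\bar f(0)=f(z)$ and
\begin{align*}
  \mu_n(\taboo f)&=\frac{s_{n+1}}{s_n}\,\bar f(n+1),\\
  \mu_n(Pf)&=\frac{s_{n+1}}{s_n}\,\bar f(n+1)+\Bigl(1-\frac{s_{n+1}}{s_n}\Bigr)\bar f(0).
\end{align*}
Thus the vector~\eqref{eq:drift} of $(\bar P,\bar c,\bar f)$ at $n$ is the $\mu_n$-average of the vectors~\eqref{eq:drift} of $(P,c,f)$.
For $n=0$ it is the vector at $z$.
For $n\ge1$ we have $\mu_n(z)=0$, so it is a finite convex combination of points of $\cK$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}[Exact range of convex rules]
\label{thm:main}
Let the chain be infinite, finitely branching, irreducible and positive recurrent.
For a family $\cC$ of nonnegative integrable costs, the following are equivalent.
\begin{romanlist}
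\item One sound convex drift rule certifies $(c,\pi(c))$ for all $c\in\cC$.
\item There is a superlinear $\Phi$ with $\pi(\Phi(c))<\infty$ for all $c\in\cC$.
\item One rate rule certifies $(c,\pi(c))$ for all $c\in\cC$.
\end{romanlist}
If the chain is banded, they are also equivalent to \textup{(i)} with a sound convex local rule for $P$ in place of the drift rule.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rate} shows that (ii) implies (iii) and that (iii) implies (i).
Statement (i) implies its version for local rules.
It remains to derive (ii) from either version.
We first find finite sets $F_n\ni z$, $n\ge1$, and a sequence $r_n\to0$ such that
\begin{equation}
\label{eq:tails}
  \pi(c\,\ind_{S\setminus F_n})=O(r_n)\quad\text{for every }c\in\cC .
\end{equation}
For a local rule on a banded chain, this is Lemma~\ref{lem:banded}.
For a drift rule, \eqref{eq:mix} gives $\bar\pi(\bar c)=\pi(c)$.
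By Lemma~\ref{lem:average}, the rule certifies the exact bound of $\bar c$ on $\bar P$.
On $\bar P$ it is a sound convex local rule, so Lemma~\ref{lem:banded} gives $\sum_{i\ge n}\bar\pi(i)\bar c(i)=O(r_n)$.
Let $F_n$ be the union of the supports of $\mu_0,\dots,\mu_{n-1}$.
Then~\eqref{eq:mix} gives~\eqref{eq:tails}.

Now choose $1\le n_1<n_2<\cdots$ with $r_{n_j}\le2^{-j}$, and set
\begin{equation*}
  M_j=\frac{j}{\min_{x\in F_{n_j}}\pi(x)},\qquad
  \Phi(s)=\sum_{j\ge1}(s-M_j)^+ .
\end{equation*}
Since $M_j\ge j$, the sum is locally finite, and $\Phi$ is superlinear.
Let $c\in\cC$ and $j\ge\pi(c)$.
On $F_{n_j}$ we have $c(x)\le\pi(c)/\pi(x)\le M_j$.
Hence $\pi((c-M_j)^+)=O(2^{-j})$ by~\eqref{eq:tails}.
Each of the remaining terms is at most $\pi(c)$, and so $\pi(\Phi(c))<\infty$.
\end{proof}

For these chains, Theorem~\ref{thm:main} answers Problem~\ref{prob}.
It also shows that no number of additional functions and no choice of convex sets enlarges the range of the rate rules.

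\begin{corollary}[No convex rule is complete]
\label{cor:incomplete}
Fix a chain as in Theorem~\ref{thm:main} and countably many sound convex drift rules.
The nonnegative costs whose exact bound is certified by at least one of them form a meagre subset of the nonnegative cone of $L^1(\pi)$.
In particular, some integrable $c\ge0$ has an exact bound that none of them certifies.
On a banded chain the same holds for sound convex local rules.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Baire's theorem, it suffices to show that $\{c\ge0\mid\pi(\Phi(c))\le m\}$ is nowhere dense for each superlinear $\Phi$ and each $m$.
This set is closed by Fatou's lemma.
Since $S$ is infinite, $\pi$ takes arbitrarily small values.
Hence there are distinct states $x_j$ for which $v_j=2^{-j}/\pi(x_j)$ satisfies $\Phi(v_j)\ge2^jv_j$.
Given $c$, replace $c(x_j)$ by $v_j$ for all $j\ge l$.
The resulting costs have an infinite $\Phi$-moment and converge to $c$ in $L^1(\pi)$ as $l\to\infty$.
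\end{proof}

The corollary covers hierarchies of rules in which the number of functions increases from level to level.

\subsection{Bounded Costs and Almost-Sure Reachability}

The costs that escape on a fixed chain are unbounded.
When the chain varies, an indicator cost is enough for the following class of rules.
A \emph{convex taboo rule} for chains on $\N$ with $z=0$ consists of convex sets $\cK_n\subseteq\R^{2k}$.
It \emph{accepts} a chain if some $f:\N\to\R^k$ satisfies
\begin{equation}
\label{eq:taboo}
  \bigl(f(n),(\taboo f)(n)\bigr)\in\cK_n,\qquad n\in\N .
\end{equation}
The cost and the bound are now fixed, so the sets may depend on them in any way.
The rate rules with the normalization $h(z)=0$ are of this form, and so is Foster's inequality $\taboo v\le v-1$.

\begin{theorem}[Incompleteness over renewal chains]
\label{thm:renewal}
\leavevmode
\begin{romanlist}
\item No convex taboo rule accepts exactly those renewal chains that reach $0$ almost surely.
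\item Let $c=\ind_{\{x\ne0\}}$. Among the positive recurrent renewal chains, no convex taboo rule accepts exactly those with $\pi(c)\ge\frac12$.
\end{romanlist}
\end{theorem}

\begin{proof}
Put $g_n=s_nf(n)$.
Then~\eqref{eq:taboo} reads $(g_n,g_{n+1})\in s_n\cK_n$.
For $s_n>0$ this is a convex condition on $(s_n,g_n,g_{n+1})$.
We add the conditions $s_0=1$ and $0<s_{n+1}\le s_n$.

(i) Suppose that the rule exists and let $u_n=(s_n,g_n)$.
Then $s_n$ decreases to zero along every trajectory.
By Theorem~\ref{thm:common}, every accepted chain has $s_n=O(r_n)$.
The chain with $s_n=(r_n/r_0)^{1/2}$ reaches $0$ almost surely and is not accepted.

(ii) Here $\pi(c)\ge\frac12$ means $\sum_ns_n\ge2$.
Suppose that the rule exists and let $u_n=(t_n,s_n,g_n)$, with the further conditions $t_0=2$ and $t_{n+1}=t_n-s_n\ge0$.
A trajectory is an accepted chain with $\sum_ns_n\le2$, together with a certificate.
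Such a chain has $\sum_ns_n=2$, and so $t_n=\sum_{i\ge n}s_i\to0$.
By Theorem~\ref{thm:common}, every renewal chain with $\sum_ns_n=2$ has $t_n=O(r_n)$.
Choose $1\le n_1<n_2<\cdots$ with $r_{n_j}\le4^{-j}$, and let
\begin{equation*}
  s_n=\sum_{j:\,2n_j\ge n}\frac{2^{-j}}{2n_j},\qquad n\ge1 .
\end{equation*}
This sequence is positive and nonincreasing, and $\sum_{n\ge1}s_n=1$.
It has $t_{n_j}\ge2^{-j-1}$, which is a contradiction.
\end{proof}

By (i), the reachability certificate of~\cite{MS25} has no complete replacement of the form~\eqref{eq:taboo}.

\section{Recovering Completeness}
\label{sec:recover}

The negative results combine locality, convexity and a bounded number of functions.
The Lyapunov rule of~\cite{BMSS} shows that locality cannot be omitted from this list.
We show the same for the other two properties.

\subsection{Without Convexity}

The local rule of~\cite{BMSS} contains two unknown functions on the real line, which carry infinitely many parameters.
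One might suspect that these parameters are what a convex rule lacks.
The following rule has none of them.

\begin{proposition}[A complete rule with five functions]
\label{prop:five}
Consider functions $h$, $w>0$ and $V,T_0,T_1\ge0$ on $S$.
Write $y\sim_ix$ if $\lfloor V(y)+i/2\rfloor=\lfloor V(x)+i/2\rfloor$.
Require \textup{(L1)--(L3)}, $KV\le V$ and
\begin{equation}
\label{eq:window}
  T_i(x)\ge1+\sum_{y\ne z,\ y\sim_ix}K(x,y)\,T_i(y)
\end{equation}
for all $x\in S$ and $i\in\{0,1\}$.
These conditions imply $J\ge\rho$ on every countable chain.
Under Assumption~\ref{ass}, they can be satisfied for every $\rho\le\rho^*$.
\end{proposition}

\begin{proof}
\emph{Soundness.}
Let $V$ be zero after absorption.
Along the transformed chain it is a nonnegative supermartingale, and it has a finite limit $V_\infty$ almost surely.
One of $V_\infty$ and $V_\infty+\frac12$ is not an integer.
Hence a path that is never absorbed eventually stays in one class of $\sim_0$ or of $\sim_1$.
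By~\eqref{eq:window}, the expected time from $x$ until absorption or exit from its class of $\sim_i$ is at most $T_i(x)$.
So these paths have probability zero, and Proposition~\ref{prop:source} gives the bound.

\emph{Completeness.}
Take $h^*$ and $w^\dagger$.
The transformed chain is absorbed almost surely from $z$, and hence from every state.
By~\cite{MS25}, in the form of \cite[Thm.~4]{BMSS}, there is $V\ge0$ with $KV\le V$ and finite sublevel sets.
All classes of $\sim_i$ are then finite.
The expected time $T_i(x)$ until absorption or exit from the class of $x$ is finite and satisfies~\eqref{eq:window}.
\end{proof}

\subsection{With a Growing Number of Functions}

We now let $f(n)\in\R^{k(n)}$ in Definition~\ref{def:local}, where $k(n)\ge1$.

\begin{proposition}[Threshold for the number of functions]
\label{prop:width}
The age chain has a sound and complete convex local rule with $k(n)$ values at the state $n$ if and only if $k(n)\to\infty$.
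In that case the rule can be chosen linear.
\end{proposition}

\begin{proof}
Let $\liminf_nk(n)<\infty$.
We repeat the proof of Lemma~\ref{lem:banded} with $u_n=(t_n,\rho,f(0),f(n))$.
The set $R_n$ imposes the rule at the state $n$ with $c(n)=(t_n-t_{n+1})/\pi(n)\ge0$.
Theorem~\ref{thm:common} still applies and gives a rate $r_n$.
The exact bound of the cost with the tails $t_n=r_n^{1/2}$ is not certified.

Let $k(n)\to\infty$.
For $j\ge1$, choose $N_j$ such that $k(n)>j$ for all $n\ge N_j$.
The state $n$ stores $t(n)$ and a number $q_j(n)\ge0$ for each $j$ with $N_j\le n$, which makes at most $k(n)$ values.
The conditions are $t(0)=\rho$ and
\begin{align}
  t(n+1)&=t(n)-\pi(n)c(n),\notag\\
  q_j(n+1)&\le q_j(n)-t(n)+1/j,\qquad n\ge N_j .
\label{eq:q}
\end{align}
For an integrable cost, $t(n)\to\rho-\pi(c)$.
A solution $q_j\ge0$ exists if and only if the partial sums of $t(n)-1/j$ are bounded above.
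This holds for all $j$ exactly when $\rho\le\pi(c)$.
\end{proof}

\begin{remark}[Bandedness]
The last statement of Theorem~\ref{thm:main} does not extend to all chains.
Let $S=\N^2$, and let $(i+1,j)$ and $(i,j+1)$ be successors of $(i,j)$, as for two parallel queues.
Neighboring states on a diagonal $i+j=n$ have a common predecessor.
Linear local conditions can therefore copy the cost, add up $\pi(x)c(x)$ along each diagonal, and store $t(n)=\rho-\sum_{i+j<n}\pi(i,j)c(i,j)$ at every state of the diagonal $n$.
A fourth function stores $q_j(n)$ at $(j,n-j)$ and checks~\eqref{eq:q}.
This rule is sound and complete for the given chain, but its coefficients are the stationary probabilities.
\end{remark}

\begin{remark}[Joint convexity]
\label{rem:coding}
Some restriction on how the data enter a rule is unavoidable.
If the convex sets may depend arbitrarily on $c(x)$ and $\rho$, then two functions can encode the entire cost on the age chain, and the rule can look up the answer.
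Appendix~\ref{app:coding} gives the construction.
\end{remark}

\section{Case Study: Age Penalties on a Packet-Dropping Channel}
\label{sec:case}

Consider the age chain with $\beta=1-\alpha$ and $\pi(n)=\beta\alpha^n$.
For the estimation cost of a linear plant with a finite gain, \cite[Sec.~VI]{BMSS} finds $h$ and $w$ that satisfy (L1)--(L3) and $\taboo w\le\theta w$ with $\theta<1$.
Then $W=w/(1-\theta)$ solves~\eqref{eq:rate} with $\varepsilon=1$, so a linear rule is enough.
The limits of convexity appear for penalties that grow almost as fast as $\alpha^{-n}$.

For a sequence $t_n$ that decreases from $t_0=1$ to zero, let
\begin{equation}
\label{eq:penalty}
  c(n)=\frac{t_n-t_{n+1}}{\beta\alpha^n}.
\end{equation}
Its gain is $\rho^*=1$.
We use the progress functions $\varepsilon_q(v)=(1+v)^{-q}$ with $q\ge0$.
Condition~\eqref{eq:rate} is linear for $q=0$.
For $q=1$ it is the second-order cone constraint $w^2\le(w+W)(W-\taboo W)$.

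\begin{proposition}[Critical exponent]
Let $t_n=(n+1)^{-\gamma}$ with $\gamma>0$.
The rate rule for $\varepsilon_q$ certifies the exact bound of~\eqref{eq:penalty} if and only if $\gamma>1/(q+1)$.
\end{proposition}

\begin{proof}
We have $(\taboo^{\,n}w^\dagger)(0)\le(t_n+2\alpha^n)/\beta=O(n^{-\gamma})$.
The function of Lemma~\ref{lem:W} is $\psi(s)=(1+(q+1)s)^{1/(q+1)}-1$.
If $\gamma>1/(q+1)$, then $\psi(\sigma)$ is integrable, and the lemma gives a certificate.

Conversely, let $(h,w,W)$ be a certificate for $\rho=1$.
We multiply (L1) at $i$ by $\alpha^i$ and sum over $i<n$, which gives $\alpha^n(h(n)-h(0))\ge(t_n-\alpha^n)/\beta$.
By (L3), $a_n=\alpha^nw(n)\ge t_n/\beta-O(\alpha^n)$.
By~\eqref{eq:ab}, $b_n-b_{n+1}\ge a_n^{q+1}/(a_0+b_0)^q$.
Hence $\sum_nt_n^{q+1}<\infty$.
\end{proof}

The linear rate rule thus stops at $\gamma=1$ and the second-order cone rule at $\gamma=\frac12$.
By the second half of the proof, the penalty with $t_n=1/\log_2(n+2)$ escapes every $q$.
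Theorem~\ref{thm:rate} provides another rate rule for that penalty, and Corollary~\ref{cor:incomplete} provides another penalty that escapes it.

\section{Conclusion}
\label{sec:conclusion}

On an infinite, finitely branching, irreducible and positive recurrent chain, the exact lower bounds of a family of nonnegative costs admit one sound convex drift rule precisely when the family has a common superlinear moment.
The completeness theorem of~\cite{BMSS} therefore has no counterpart among convex drift rules, nor among convex local rules on banded chains.
The rate rules reach the limit with three functions.
Two cases are not settled here.
One is that of semialgebraic conditions that are convex in the functions but depend nonlinearly on both the cost and the transition probabilities.
The other is whether Theorem~\ref{thm:renewal} survives when the value $f(z)$ may enter the condition at every state.

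\appendices

\section{Proof of Theorem~\ref{thm:common}}
\label{app:common}

We use the following facts about the relative interior $\ri C$ of a nonempty convex set $C$ in a finite-dimensional space \cite[Thms.~6.1, 6.2, 6.4, 6.6, 6.8 and 11.3]{Rockafellar}.
\begin{condA}
\item The set $\ri C$ is nonempty, and $\ri(LC)=L(\ri C)$ for every linear map $L$.
\item The midpoint of a point of $\ri C$ and a point of the closure of $C$ lies in $\ri C$.
\item If $x\in\ri C$ and $y\in C$, then $x=\lambda y+(1-\lambda)y'$ for some $y'\in C$ and $\lambda\in(0,1)$.
\item A pair $(x,y)$ lies in $\ri C$ if and only if $x$ is in the relative interior of the projection of $C$ and $y$ is in the relative interior of the fiber $\{y'\mid(x,y')\in C\}$.
\item If $C'$ is nonempty and convex and $\ri C\cap\ri C'=\emptyset$, then some linear functional $\Lambda$ satisfies $\sup_C\Lambda\le\inf_{C'}\Lambda$ and is not constant on $C\cup C'$.
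\end{condA}

\begin{proof}
The set $\cZ$ of trajectories is convex, and we may assume that it is nonempty.
If two trajectories agree at time $n$, then following the first up to $n$ and the second afterwards gives a trajectory.
Hence the continuations of a prefix depend only on its last entry.

\emph{Step 1: An interior trajectory.}
Let $Z_n$ be the set of prefixes $(u_0,\dots,u_n)$ of trajectories.
It is the projection of $Z_{n+1}$.
By (A1), each point of $\ri Z_n$ extends to a point of $\ri Z_{n+1}$.
Hence there is a trajectory $u^*$ whose prefixes all lie in these relative interiors.
Let $\cZ_m$ be the set of trajectories that agree with $u^*$ up to time $m$.

It suffices to find $m$ such that the finite nonincreasing sequence
\begin{equation}
\label{eq:sup}
  r_n=\sup_{u\in\cZ_m}t_n(u)
\end{equation}
tends to zero.
Indeed, let $u\in\cZ$.
By (A3) there are $u'\in\cZ$ and $\lambda\in(0,1)$ with $\lambda u+(1-\lambda)u'\in\cZ_m$.
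Since $t_n(u')\ge0$, we obtain $t_n(u)\le r_n/\lambda$ for all $n$.
Adding $1/(n+1)$ makes $r_n$ positive.

\emph{Step 2: The bounded functionals stabilize.}
For $m<n$, let $B_{m,n}$ be the vector space of linear functionals $\xi$ on $\R^{d_n}$ such that $\xi(u_n)$ is bounded over $u\in\cZ_m$.
This space is nondecreasing in $m$.
For some $d$, infinitely many indices $n$ have $d_n\le d$.
Color each pair $m<n$ of such indices by $\dim B_{m,n}\in\{0,\dots,d\}$.
Ramsey's theorem~\cite{Ramsey} gives indices $m_0<m_1<\cdots$ all of whose pairs have the same color.
Consequently,
\begin{equation}
\label{eq:stable}
  B_{m_i,m_{i+1}}=B_{m_0,m_{i+1}},\qquad i\ge0 .
\end{equation}
For $i\ge1$, let $\chi_i(u)$ be the vector of the values that a fixed basis of $B_{m_0,m_i}$ takes at $u_{m_i}$.
Each $\chi_i$ is bounded on $\cZ_{m_0}$.
The first coordinate belongs to $B_{m_0,m_i}$, because $0\le t_{m_i}(u)\le t_0(u^*)$ on $\cZ_{m_0}$.
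Hence $t_{m_i}(u)$ is a linear function of $\chi_i(u)$.

\emph{Step 3: A limit of the bounded functionals.}
Take $m=m_0$ in~\eqref{eq:sup}, and suppose that $r_n>2\delta>0$ for all $n$.
Choose $u^N\in\cZ_{m_0}$ with $t_N(u^N)\ge2\delta$.
Along a diagonal subsequence, $\chi_i(u^N)$ converges for every $i$.
Let $y_i$ be the midpoint of this limit and $\chi_i(u^*)$.
Since $t_{m_i}(u^N)\ge2\delta$ for $N\ge m_i$,
\begin{equation}
\label{eq:delta}
  \chi_i(u)=y_i\quad\text{implies}\quad t_{m_i}(u)\ge\delta .
\end{equation}

Let $Y_i$ be the set of prefixes up to time $m_i$ of the trajectories in $\cZ_{m_0}$.
A \emph{good prefix of level $i$} is a point $v\in\ri Y_i$ with $\chi_l(v)=y_l$ for $1\le l\le i$.
By (A1), a truncation of a good prefix to a lower level is good.
Good prefixes of every level exist.
Indeed, the prefix of $u^*$ lies in $\ri Y_i$ by (A4).
By (A1) and (A2), $(y_1,\dots,y_i)$ lies in the relative interior of the image of $Y_i$ under $(\chi_1,\dots,\chi_i)$.
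By (A1) it has a preimage in $\ri Y_i$.

\emph{Step 4: Extension.}
Let $v$ be a good prefix of level $i\ge0$ that has a good extension of level $i+1$.
We claim that $v$ has a good extension of level $i+2$.
The latter need not extend the former.

Put $n=m_{i+1}$ and $y=(y_{i+1},y_{i+2})$, and define the convex sets
\begin{align*}
  A&=\{u_n\mid u\in\cZ\text{ extends }v\},\\
  D&=\{(u_n,\chi_{i+1}(u),\chi_{i+2}(u))\mid u\in\cZ_{m_0}\}.
\end{align*}
By (A4) and (A1), the given extension of $v$ ends at a point $a\in\ri A$.
By (A1), any good prefix of level $i+2$ gives a point $(a',y)\in\ri D$.
Both prefixes have $\chi_{i+1}=y_{i+1}$, and so
\begin{equation}
\label{eq:same}
  \xi(a)=\xi(a')\quad\text{for every }\xi\in B_{m_0,n}.
\end{equation}

Suppose that $(\ri A)\times\{y\}$ and $\ri D$ are disjoint.
By (A5) there is a linear functional $\Lambda(e,y')=\xi(e)+\zeta(y')$ that is not constant on $(A\times\{y\})\cup D$ and satisfies
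\begin{equation}
\label{eq:separate}
  \sup_{A\times\{y\}}\Lambda\le\inf_D\Lambda .
\end{equation}
Then $\xi$ is bounded above on $A$.
It is also bounded below on $A$, since every $e\in A$ occurs in a point $(e,y')\in D$ and these $y'$ form a bounded set.

We apply (A3) to $v\in\ri Y_i$ and the prefix of $u^*$.
This gives $u'\in\cZ_{m_0}$ and $\lambda\in(0,1)$ such that $\lambda u+(1-\lambda)u'$ extends $v$ for every $u\in\cZ_{m_i}$.
Since $\xi$ is bounded on $A$, it follows that $\xi\in B_{m_i,n}$.
By~\eqref{eq:stable} and~\eqref{eq:same}, $\Lambda(a,y)=\Lambda(a',y)$.
Hence~\eqref{eq:separate} is an equality, and both extrema are attained at relative interior points.
By (A3), $\Lambda$ is constant on both sets, with the same value.
This contradicts the choice of $\Lambda$.

Therefore some $e\in\ri A$ satisfies $(e,y)\in\ri D$.
By (A1) and (A4), $v$ has an extension $v'\in\ri Y_{i+1}$ that ends at $e$.
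By (A1), some $v''\in\ri Y_{i+2}$ has the entry $e$ at time $n$ and satisfies $(\chi_{i+1}(v''),\chi_{i+2}(v''))=y$.
By (A4), the part of $v''$ after time $n$ lies in the relative interior of the set of continuations from $e$ up to time $m_{i+2}$.
We append this part to $v'$.
By (A4) again, the result lies in $\ri Y_{i+2}$.
It is a good extension of $v$, which proves the claim.

\emph{Step 5: The contradiction.}
The only point $v^0$ of $Y_0$ has a good extension of level $1$ by Step~3.
Suppose that the good prefix $v^i$ of level $i$ has a good extension of level $i+1$.
By Step~4 it has one of level $i+2$, and we let $v^{i+1}$ be the truncation of that extension to level $i+1$.
Then $v^{i+1}$ extends $v^i$ and satisfies the same hypothesis at the next level.
The prefixes $v^i$ together define a trajectory $u$ with $\chi_i(u)=y_i$ for all $i\ge1$.
By~\eqref{eq:delta}, $t_n(u)$ does not tend to zero, contrary to the assumption.
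Hence the sequence~\eqref{eq:sup} tends to zero for $m=m_0$.
\end{proof}

\section{The Construction for Remark~\ref{rem:coding}}
\label{app:coding}

Fix an injection of $\R$ into the infinite binary sequences.
For $e=(e_0,e_1,\dots)\in\R^\N$, let $\kappa(e)\in[0,1]$ be the number whose base-four digit at position $2^m(2l-1)$ is the $l$-th bit of $e_m$.
The map $\kappa$ is injective.
Write $ae$ for the sequence $e$ preceded by the entry $a$.
If $\kappa(e)$ and $\kappa(e')$ first differ at position $i$, then $\kappa(ae)$ and $\kappa(ae')$ first differ at position $2i$.
Hence
\begin{equation*}
  |\kappa(ae)-\kappa(ae')|\le\tfrac43\,4^{-2i}\le\tfrac12\,|\kappa(e)-\kappa(e')|.
\end{equation*}

Put $\Gamma(e)=(\kappa(e),\kappa(e)^2)$ and let $f=(f_1,f_2)$.
At the state $n$, require that $(f(n),f(n+1))$ lie in the convex hull of the pairs $(\Gamma(ae),\Gamma(e))$ with $a=c(n)$ and $e\in\R^\N$.
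Then $\Delta(n)=f_2(n)-f_1(n)^2\in[0,1]$ is a variance, and the contraction gives $\Delta(n)\le\Delta(n+1)/4$.
Thus $\Delta=0$ and all the convex combinations are trivial.
The only solution is $f(n)=\Gamma(c(n),c(n+1),\dots)$.
Finally, require that $f(0)$ lie in the convex hull of the points $\Gamma(e)$ for which the cost $e$ satisfies $J\ge\rho$.
Since $\Delta(0)=0$, this holds exactly when the bound is valid for $c$.

\end{document}
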